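\documentclass[reqno,a4paper,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,enumitem,booktabs}
\setlist[enumerate,1]{label=(\roman*)}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Uad}{U_{\mathrm{ad}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dual}[2]{\langle#1,#2\rangle}
\newcommand{\EE}{\mathcal E}
\newcommand{\LL}{\mathcal L}
\newcommand{\MM}{\mathcal M}
\newcommand{\NN}{\mathcal N}
\newcommand{\VV}{\mathcal V}

\begin{document}
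\title{Optimal gradient methods for bang-bang problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wachsmuth and Walter showed that a proximal gradient method in $L^1$ solves
regular bang-bang problems at a linear rate, with an iteration bound
proportional to a condition number $K$. We determine, up to absolute
constants, how many gradient evaluations convex problems of this type require.
The answer is an explicit integral involving the distribution function of the
optimal adjoint state. It holds for smoothness in every space $L^q$,
$1\le q\le2$, covers regular, degenerate and singular solutions, and includes
randomized methods. One method with closed-form steps attains it without
knowing $q$ or the distribution function. For regular problems in $L^1$ the
complexity is $\sqrt K\log(1/\eps)$, and on none of the other classes is a
linear rate possible. For nonconvex problems with the
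Polyak--\L{}ojasiewicz--Kurdyka property, the square root is retained locally,
and even the ordinary $L^2$ projected gradient method converges linearly once
its stepsizes may grow.

\smallskip\noindent Keywords: bang-bang control, optimization in Banach spaces,
acceleration, oracle complexity, structural assumption.

\noindent 2020 Mathematics Subject Classification: 49K30, 49M37, 90C25, 90C60.
\end{abstract}
\maketitle

\section{Introduction}
This work is concerned with box-constrained problems
\begin{equation}\label{P}\tag{$\mathcal P$}
 \min_{u\in\Uad}f(u),\qquad
 \Uad\coloneqq\{u\in L^\infty(\Omega)\mid -1\le u\le1\},
\end{equation}
on a nonatomic probability space $(\Omega,\lambda)$. The guiding example is
the optimal control of a partial differential equation without control costs.
A stationary point satisfies $\bar u=-\sign\bar p$ wherever the adjoint state
$\bar p=\nabla f(\bar u)$ does not vanish. Much of the theory of such problems
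rests on the \emph{structural assumption}
\begin{equation}\label{eq:struct}
 \lambda(\{|\bar p|\le t\})\le t/\gamma\qquad\forall t>0 .
\end{equation}
For convex $f$, it yields quadratic growth in $L^1$, but not in $L^2$. This
motivated the method
\begin{equation}\label{eq:ww}
 u_{k+1}\in\operatorname*{arg\,min}_{v\in\Uad}
 \Bigl[\dual{\nabla f(u_k)}{v}+\frac{L_k}2\norm{v-u_k}_{L^1}^2\Bigr]
\end{equation}
of \cite{WW}. If $\nabla f$ is $L$-Lipschitz from $L^1$ to $L^\infty$, it
reaches accuracy $\eps$ in $O(K\log(1/\eps))$ steps, where $K=L/\gamma$.

Three questions remain. Can one do better, although $L^1$ has none of the
uniform convexity on which acceleration usually relies? What is possible when
\eqref{eq:struct} fails? And must an algorithm be built on the right norm? The
last question is raised by the experiments in \cite[Section~7]{WW}, where the
$L^2$ projected gradient method is competitive with \eqref{eq:ww}. Our answers
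are as follows.
\begin{enumerate}
\item Let $f$ be convex with an $L$-Lipschitz gradient with respect to the
$L^q$ norm, $q\in[1,2]$. Replace the right-hand side of \eqref{eq:struct} by a
general profile $\varphi(t)$. We prove that the number of oracle calls which is
necessary and sufficient for accuracy $\eps$ is, up to absolute constants,
\begin{equation}\label{eq:I}
 I(\eps)\coloneqq\int_{t_\eps}^{L}
 \sqrt{\frac{L\,\varphi(t)^{2/q-1}}{t}}\;\frac{\mathrm dt}{t},
 \qquad\text{where}\quad t_\eps\varphi(t_\eps)=\eps ,
\end{equation}
see Theorem~\ref{thm:main} and Table~\ref{tab}. In particular, a linear rate
is possible on such a class if and only if $q=1$ and $\varphi(t)=O(t)$. The
setting of \cite{WW} is thus exactly the regime of linear convergence, and the
optimal bound in it is $\sqrt K\log(1/\eps)$.
\item A single method attains \eqref{eq:I} for all $q$ and $\varphi$ at once,
see Theorem~\ref{thm:upper}. It averages gradients into a function $p_k$, moves
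towards $-\tanh(p_k/t_k)$, and slowly lowers the temperature $t_k$. No norm
appears in it. Its only parameter is an upper bound on $L$, and an
overestimate costs an additive logarithm.
\item For nonconvex $f$, we use the regularity conditions of \cite{WW}. With a
fixed one-sided Lipschitz constant, the local iteration bound of our method
again grows like $\sqrt K$, see Theorem~\ref{thm:nonconvex}. Under the same
conditions, the $L^2$ projected gradient method with backtracking converges
linearly if no upper bound is imposed on its stepsizes, see
Theorem~\ref{thm:hilbert}. Both results apply to semilinear elliptic control
problems under the no-gap second-order condition.
\end{enumerate}
Hence the Banach space decides how fast a problem can be solved, but the
algorithm need not know the space.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
$q$ & $\varphi(t)$ for small $t$ & order of the complexity\\
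\midrule
$1$ & $t/\gamma$ & $\sqrt K\log(e\gamma/\eps)$\\
$1$ & $t\log(e/t)$ & $\log^{3/2}(1/\eps)$\\
$1$ & $t^\alpha$, $0\le\alpha<1$ & $\eps^{-(1-\alpha)/(2+2\alpha)}$\\
$(1,2]$ & $t/\gamma$ & $\eps^{-(q-1)/(2q)}$\\
\bottomrule
\end{tabular}
\medskip
\caption{Special cases of \eqref{eq:I} as $\eps\to0$.}\label{tab}
\end{table}

\subsection{Related work}
Condition \eqref{eq:struct} and its H\"older variants are standard in the
analysis of regularization and discretization errors, see \cite{WaWa,DH}.
Their role for conditional gradient methods goes back to \cite{Dunn79}, see
also \cite{KW}. As for \eqref{eq:ww}, the resulting iteration bound in the
regular case is proportional to $K$. For gradient projection in $L^2$, the
growth implied by \eqref{eq:struct} leads to sublinear estimates, see
\cite{Dunn81,PV}.

The skeleton of our method is accelerated dual averaging
\cite{Nes05,Tseng}. Decreasing regularization is used in \cite{AH}, and
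strongly convex regularizers in general norms in \cite{DG}. Restarting
\cite{RA} exploits growth in the geometry of the underlying method and gives
our upper bound for $q=2$ and power profiles. Accelerated entropic methods in
spaces of measures are studied in \cite{Chizat}, with polynomial rates.
Generalized conditional gradient methods were recently accelerated under
relative smoothness assumptions in \cite{CX}. The new point here is that
information on the single function $\bar p$ keeps all iterates in a set on
which the entropy is more and more strongly convex.

Lower bounds based on maxima of affine functions originate in \cite{NY}. They
were adapted to smooth problems in general norms in \cite{GN}, where smoothing
in $\ell^\infty$ costs a logarithm. Hiding a chain of directions by
randomization is the technique of \cite{WS,CDHS20}. We add a smooth maximum
without the logarithmic loss, a martingale which carries the hidden
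directions, and a coupling which forces the scales of $\bar p$ to be resolved
one after another. In Hilbert spaces, the use of a one-sided Lipschitz constant
for nonconvex acceleration appears in \cite{CDHS18}. Growing stepsizes are
known to give linear rates for policy gradient methods \cite{Xiao}.

\subsection{Outline}
Section~\ref{sec:not} fixes the setting. The method is introduced in
Section~\ref{sec:alg} and analyzed for convex problems in
Section~\ref{sec:upper}. Section~\ref{sec:lower} contains the matching lower
bound. Nonconvex problems are treated in Section~\ref{sec:nonconvex}, and
Section~\ref{sec:app} applies the results to an elliptic control problem.

\section{Notation \& standing assumptions}\label{sec:not}
We write $\norm\cdot_q$ for the norm of $L^q(\Omega)$, $q'$ for the conjugate
exponent, and $\dual pu=\int pu$. Integrals without further specification are
taken over $\Omega$ with respect to $\lambda$. We set $\sign0=1$ and
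$\N=\{0,1,\dots\}$. The letters $c,C$ denote positive absolute constants.

\begin{assumption}\label{ass}
Let $q\in[1,2]$ and $L>0$.
\begin{enumerate}[label=\textbf{A\arabic*}]
\item The derivatives of $f\colon\Uad\to\R$ along segments are represented by
$\nabla f\colon\Uad\to L^{q'}(\Omega)$, and
$\norm{\nabla f(u)-\nabla f(v)}_{q'}\le L\norm{u-v}_q$ on $\Uad$.
\item The point $\bar u\in\Uad$ is stationary, that is, $\bar u=-\sign\bar p$
a.e.\ on $\{\bar p\ne0\}$, where $\bar p\coloneqq\nabla f(\bar u)$.
\item We have $\lambda(\{|\bar p|\le t\})\le\varphi(t)$ for all $t>0$. Here,
the \emph{profile} $\varphi\colon(0,\infty)\to(0,1]$ is nondecreasing,
$\varphi(t)/t$ is nonincreasing, and $\varphi(L)=1$.
\end{enumerate}
\end{assumption}
The profile $\varphi\equiv1$ is always admissible, and \eqref{eq:struct} with
$\gamma\le L$ corresponds to $\varphi(t)=\min\{1,t/\gamma\}$. For
$u,v\in\Uad$ we put
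\begin{align*}
 r(u)&\coloneqq f(u)-f(\bar u),&
 R(u,v)&\coloneqq f(u)-f(v)-\dual{\nabla f(v)}{u-v},\\
 W(u)&\coloneqq\int(1-\bar uu),&
 G(u)&\coloneqq\dual{\bar p}{u-\bar u}=\int|\bar p||u-\bar u| .
\end{align*}
Then $|R(u,v)|\le\frac L2\norm{u-v}_q^2$ and $r=G+R(\cdot,\bar u)$. If $\bar u$
is bang-bang, then $W(u)=\norm{u-\bar u}_1$. The condition number at scale $t$
is
\[
 \kappa(t)\coloneqq L\varphi(t)^\beta/t,\qquad \beta\coloneqq2/q-1\in[0,1].
\]
It is nonincreasing, $t\kappa(t)$ is nondecreasing, and $\kappa(L)=1$. Profiles
are continuous, so $t_\eps\in(0,L]$ in \eqref{eq:I} is well defined for
$\eps\in(0,L]$. The monotonicity of $t\kappa(t)$ gives, for $0<a\le b$,
\begin{equation}\label{eq:kappa}
 \int_a^b\sqrt{\kappa(t)}\,\frac{\mathrm dt}t\le2\sqrt{\frac{b\kappa(b)}a},
 \qquad I(\eps)\ge2\sqrt{\kappa(t_\eps)}-2 .
\end{equation}

\section{An accelerated gradient method}\label{sec:alg}
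Let $h(s)=-\frac{1+s}2\log\frac{1+s}2-\frac{1-s}2\log\frac{1-s}2\ge0$ be the
binary entropy on $[-1,1]$. It satisfies $h'=-\operatorname{artanh}$ and
$h''(s)=-1/(1-s^2)$. We define
\[
 H(z)\coloneqq\int h(z),\qquad
 D(z,v)\coloneqq\int\bigl[h(v)+h'(v)(z-v)-h(z)\bigr]\ge0 .
\]
Part (iii) of the next lemma is a localized Pinsker inequality. It says that
$-H$ becomes more strongly convex near bang-bang controls.

\begin{lemma}\label{lem:entropy}
Let $p\in L^1(\Omega)$, $t>0$, $v=-\tanh(p/t)$ and $z\in\Uad$.
\begin{enumerate}
\item We have
\begin{align*}
 tD(z,v)&=\dual p{z-v}+tH(v)-tH(z)\\
 &=\dual pz+\norm p_1-tH(z)+t\int\log\bigl(1+e^{-2|p|/t}\bigr).
\end{align*}
\item $\norm{z-v}_1\le\int(1-zv)\le2\bigl(H(z)+D(z,v)\bigr)$.
\item If $W(z),W(v)\le M$, then $\norm{z-v}_q^2\le4M^\beta D(z,v)$.
\item $2tH(z)\le G(z)+2t\int e^{-|\bar p|/t}\le G(z)+3t\varphi(t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
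(i) follows from $h'(v)=p/t$ and $h(v)-pv/t=\log(2\cosh(p/t))$.

(ii) We have $|z-v|\le1-zv$. Since $-\log x\ge1-x$, the integrand of
$H(z)+D(z,v)$ satisfies
\[
 -\frac{1+z}2\log\frac{1+v}2-\frac{1-z}2\log\frac{1-v}2\ge\frac{1-zv}2 .
\]

(iii) For $s\in[0,1)$ let $z_s=v+s(z-v)$. Then $0<1-z_s^2\le1$ and
$\int(1-z_s^2)\le2W(z_s)\le2M$. H\"older's inequality gives
\[
 \norm{z-v}_q^2\le\norm{1-z_s^2}_{1/\beta}\int\frac{(z-v)^2}{1-z_s^2}
 \le(2M)^\beta\int\frac{(z-v)^2}{1-z_s^2}.
\]
Multiply by $1-s$, integrate over $s$, and use Taylor's formula for $h$.

(iv) The first inequality is (i) for $\bar p$ and $2t$, together with $D\ge0$.
Moreover, $\varphi(xt)\le\max\{1,x\}\varphi(t)$ yields
\[
 \int e^{-|\bar p|/t}=\int_0^\infty e^{-x}\lambda(\{|\bar p|\le xt\})\,\mathrm dx
 \le(1+e^{-1})\varphi(t).\qedhere
\]
\end{proof}

A \emph{state} is a triple $(u,p,t)\in\Uad\times L^{q'}(\Omega)\times(0,\infty)$,
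and we always write $v=-\tanh(p/t)$. Fix a cooling parameter
$\sigma\in(0,1/4]$. The \emph{successor} of a state for the stepsize
$\rho\in[0,1/2]$ is given by
\begin{equation}\label{eq:step}
\begin{aligned}
 y&=(1-\rho)u+\rho v,& p^+&=(1-\rho)p+\rho\nabla f(y),& t^+&=(1-\sigma\rho)t,\\
 v^+&=-\tanh(p^+/t^+),\quad& u^+&=(1-\rho)u+\rho v^+ .
\end{aligned}
\end{equation}
We call $\rho$ \emph{acceptable} if
\begin{equation}\label{eq:test}
 R(u^+,y)\le(1-\rho)\,t\,D(v^+,v).
\end{equation}

\begin{algorithm}\label{alg}
Choose $\hat u\in\Uad$ and $t_0>0$. Set $p_0=\nabla f(\hat u)$ and
$u_0=-\sign p_0$. For $k\in\N$, let $(u_{k+1},p_{k+1},t_{k+1})$ be the successor
of $(u_k,p_k,t_k)$ for a stepsize $\rho_k$. In the \emph{backtracking} variant,
we start from $\min\{2\rho_{k-1},1/2\}$, with $\rho_{-1}=1/2$, and halve this
value until it is acceptable.
\end{algorithm}
Classical accelerated dual averaging corresponds to $\sigma=1$. With slower
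cooling, old errors are forgotten faster than $t\varphi(t)$ decreases. To
exploit this, we associate with a state and a point $z\in\Uad$ the quantity
\begin{equation}\label{eq:E}
\begin{aligned}
 \EE(z)&\coloneqq f(u)-tH(u)-f(z)+tH(z)+tD(z,v)\\
 &=f(u)-f(z)+\dual p{z-v}+tH(v)-tH(u).
\end{aligned}
\end{equation}
Superscripts $+$ refer to the successor. The following estimate does not
require convexity.

\begin{lemma}\label{lem:step}
For all $z\in\Uad$ and $\rho\in[0,1/2]$,
\begin{equation}\label{eq:master}
\begin{aligned}
 \EE^+(z)\le{}&(1-\rho)\EE(z)+\sigma\rho tH(u)-(1-\rho)R(u,y)-\rho R(z,y)\\
 &+R(u^+,y)-(1-\rho)tD(v^+,v).
\end{aligned}
\end{equation}
The initial state satisfies
\begin{equation}\label{eq:init}
\begin{gathered}
 \EE_0(z)=R(u_0,\hat u)-R(z,\hat u)+t_0D(u_0,v_0),\\
 D(u_0,v_0)=\int\log\bigl(1+e^{-2|p_0|/t_0}\bigr).
\end{gathered}
\end{equation}
\end{lemma}
\begin{proof}
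The definition of $R$ and Lemma~\ref{lem:entropy}(i) give the identities
\begin{align*}
 f(u^+)={}&(1-\rho)\bigl[f(u)-R(u,y)\bigr]+\rho\bigl[f(z)-R(z,y)\bigr]\\
 &+\rho\dual{\nabla f(y)}{v^+-z}+R(u^+,y),\\
 \dual{p^+}{z-v^+}={}&(1-\rho)\bigl[\dual p{z-v}+tH(v)-tH(v^+)-tD(v^+,v)\bigr]\\
 &+\rho\dual{\nabla f(y)}{z-v^+}.
\end{align*}
Insert both into the second line of \eqref{eq:E} for $\EE^+(z)$. This yields
\eqref{eq:master} as an equality, with $\sigma\rho tH(u)$ replaced by
\[
 (1-\rho)t\bigl(H(u)-H(v^+)\bigr)+t^+\bigl(H(v^+)-H(u^+)\bigr).
\]
By concavity of $H$, this is at most
$(1-\rho)(t-t^+)(H(u)-H(v^+))\le\sigma\rho tH(u)$. Finally, \eqref{eq:init}
follows from Lemma~\ref{lem:entropy}(i) and $H(u_0)=0$.
\end{proof}

\section{Worst-case convergence results}\label{sec:upper}
We now show that the temperature controls the error, and that it is halved
within $O(1+\sqrt{\kappa(t)})$ steps.

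\begin{theorem}\label{thm:upper}
Let $f$ be convex. Then Algorithm~\ref{alg} with backtracking, $\sigma=1/4$ and
$t_0\ge L$ is well defined, and for all $k\in\N$,
\begin{equation}\label{eq:upper}
\begin{gathered}
 r(u_k)\le9t_k\varphi(t_k),\qquad \norm{u_k-\bar u}_1\le11\varphi(t_k),\\
 \int_{t_k}^{t_0}\bigl(1+\sqrt{\kappa(t)}\bigr)\frac{\mathrm dt}t\ge\frac k{56}.
\end{gathered}
\end{equation}
For every $\eps\in(0,L]$, the inequality $r(u_k)\le\eps$ holds permanently after
at most $C(1+I(\eps)+\log(t_0/L))$ evaluations of $f$ and $\nabla f$.
\end{theorem}
\begin{proof}
\emph{Step 1: an invariant.} Call a state \emph{good} if
$\EE(\bar u)\le3t\varphi(t)$. The initial state is good, because
\eqref{eq:init} gives $\EE_0(\bar u)\le2L+t_0\log2$ and $\varphi(t_0)=1$.
Lemma~\ref{lem:entropy}(ii),(iv) and $G\le r$ show
\[
 \EE(\bar u)\ge r(u)-tH(u)+\tfrac t2W(v),\qquad 2tH(u)\le r(u)+3t\varphi(t).
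\]
Thus every good state satisfies
\begin{equation}\label{eq:good}
 r(u)+tW(v)\le9t\varphi(t),\qquad H(u)\le6\varphi(t).
\end{equation}
If $\rho$ is acceptable at a good state, then \eqref{eq:master} and $R\ge0$ yield
\[
 \EE^+(\bar u)\le3\bigl(1-\tfrac\rho2\bigr)t\varphi(t)
 \le3\bigl(1-\tfrac\rho4\bigr)^2t\varphi(t)\le3t^+\varphi(t^+),
\]
where we used that $\varphi(t)/t$ is nonincreasing. Hence all states of the
algorithm are good. This proves the first bound in \eqref{eq:upper}. The second
follows from $\norm{u-\bar u}_1\le2\varphi(t)+G(u)/t$.

\emph{Step 2: acceptable stepsizes.} We claim that, at a good state, every
\[
 \rho\le\bar\rho(t)\coloneqq\min\Bigl\{\frac12,\frac1{7\sqrt{\kappa(t)}}\Bigr\}
\]
is acceptable. Suppose first that $W(v^+)\le10\varphi(t)$ for such a $\rho$.
Since $u^+-y=\rho(v^+-v)$, Lemma~\ref{lem:entropy}(iii) gives
\[
 R(u^+,y)\le\tfrac L2\rho^2\norm{v^+-v}_q^2
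 \le20\rho^2\kappa(t)\,tD(v^+,v)\le\tfrac t2D(v^+,v).
\]
So $\rho$ is acceptable, the successor is good, and \eqref{eq:good} improves the
assumed bound to $W(v^+)\le9\varphi(t)$. The continuous function
$[0,\bar\rho(t)]\ni\rho\mapsto W(v^+)$ therefore omits the interval
$(9\varphi(t),10\varphi(t)]$. Its value at $0$ is $W(v)\le9\varphi(t)$.
Consequently it never exceeds $9\varphi(t)$, and the claim follows.

\emph{Step 3: counting.} Either $\rho_k\ge\rho_{k-1}$ or $2\rho_k$ was rejected.
As $\bar\rho(t_k)$ is nonincreasing in $k$, induction gives
\[
 \rho_k\ge\frac{\bar\rho(t_k)}2\ge\frac1{14(1+\sqrt{\kappa(t_k)})}.
\]
Since $\log(t_k/t_{k+1})\ge\rho_k/4$, the interval $[t_{k+1},t_k]$ contributes at
least $1/56$ to the integral in \eqref{eq:upper}.

Let $n$ be the first index with $t_n\le t_\eps/9$. Then $r(u_k)\le\eps$ for
$k\ge n$. By \eqref{eq:kappa} and $\kappa\ge1$ on $(0,L]$, we get
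$n\le C(1+I(\eps)+\log(t_0/L))$. Iteration $k$ takes at most
$2+\log_2(\rho_{k-1}/\rho_k)$ trials, each with two evaluations. The first $n$
iterations thus take at most $2n+\log_2(7+21\sqrt{\kappa(t_\eps)})$ trials, and
\eqref{eq:kappa} concludes the proof.
\end{proof}

\begin{remark}\label{rem:regular}
Let $q=1$ and let \eqref{eq:struct} hold with $K=L/\gamma\ge1$. Then
\[
 r(u_k)\le\frac{9t_0^2}\gamma\exp\Bigl(-\frac k{56\sqrt K}\Bigr).
\]
The method also produces bang-bang approximations: for any profile,
$b_k=-\sign p_k$ satisfies
$\norm{b_k-\bar u}_1\le2W(v_k)\le18\varphi(t_k)$.
\end{remark}

\section{Lower complexity bounds}\label{sec:lower}
The aim of this section is to show that Theorem~\ref{thm:upper} cannot be
improved for any choice of $q$, $L$ and $\varphi$.

\begin{definition}
Let $\mathcal C(q,L,\varphi)$ be the class of convex functions that satisfy
Assumption~\ref{ass} for some $\bar u$. A \emph{method} adaptively queries points
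$u\in\Uad$, receives $f(u)$ and $\nabla f(u)$, and finally returns a point of
$\Uad$. It may use a random seed, on which it depends measurably, and it may
know $q,L,\varphi,\eps$. We denote by $\mathsf N(\eps)$ the least number of
queries with which some method achieves $r\le\eps$ with probability at least
$1/2$ for every $f\in\mathcal C(q,L,\varphi)$.
\end{definition}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $q\in[1,2]$, $L>0$, all
profiles $\varphi$ and all $\eps\in(0,L]$,
\[
 c\,(1+I(\eps))\le1+\mathsf N(\eps)\le C\,(1+I(\eps)).
\]
\end{theorem}

\begin{corollary}
We have $\mathsf N(\eps)=O(\log(1/\eps))$ as $\eps\to0$ if and only if $q=1$ and
$\varphi(t)=O(t)$ as $t\to0$.
\end{corollary}
\begin{proof}
From $t/L\le\varphi(t)\le1$ on $(0,L]$ we get $\eps\le t_\eps\le\sqrt{L\eps}$.
As $\kappa$ is monotone, $I(\eps)=O(\log(1/\eps))$ holds exactly if $\kappa$ is
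bounded. Because $\varphi(t)\ge t/L$, this means $\beta=1$ and
$\varphi(t)=O(t)$.
\end{proof}

The proof of Theorem~\ref{thm:main} needs two auxiliary results. The first
provides a smooth maximum which discloses its arguments one at a time.

\begin{lemma}\label{lem:smax}
For $T\in\N$ there are a convex, piecewise polynomial $C^1$ function
$S\colon\R^{T+1}\to\R$ and $C^1$ functions $S^{[k]}$ of the first $k$
coordinates, $1\le k\le T+1$, with the following properties.
\begin{enumerate}
\item Along a line with direction $d$, we have $|S'|\le|d|_\infty$ and
$S''\le16T|d|_\infty^2$ a.e.
\item If $|a_l-a_{l+1}|\le1/(2T)$ for $k\le l\le T$, then $S$ and $S^{[k]}$ have
the same value and gradient at $a$. Moreover, $S^{[1]}(a)\le a_1+1$.
\item If $a_l\le a_{T+1}-3/2$ for $l\le T$, then $S(a)=a_{T+1}$ and
$\nabla S(a)=e_{T+1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $T=0$ take $S(a)=S^{[1]}(a)=a_1$. For $T\ge1$ set
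\[
 \Phi(s)=\Bigl(\frac{s+T}{T+1}\Bigr)_+^{T+1}\quad(s\le1),\qquad
 \Phi(s)=s\quad(s\ge1).
\]
This is a convex $C^1$ function with $0\le\Phi'\le1$. From
$x^{T-1}(1-x)\le1/T$ on $[0,1]$ we obtain $\Phi''\le\Phi'+1/T$. With
$\delta=1/(2T)$ and $b_l=a_l+2\delta(T+1-l)$, define
\[
 S_{T+1}=b_{T+1},\qquad
 S_l=S_{l+1}+\delta\,\Phi\Bigl(\frac{b_l-S_{l+1}}\delta\Bigr),\qquad S=S_1 .
\]
Let $S^{[k]}$ result from starting the recursion with $S_k=b_k$. Each $S_l$ is a
convex, nondecreasing function of $(b_l,S_{l+1})$ whose partial derivatives sum
to one. Hence $S_l$ is convex and $|S_l'|\le1$ for $|d|_\infty\le1$. Further,
\[
 S_l''\le(1-\Phi')S_{l+1}''+\frac4\delta\Bigl(\Phi'+\frac1T\Bigr)
 \le\max\Bigl\{S_{l+1}'',\frac4\delta\Bigr\}+\frac4{\delta T}.
\]
Thus $S''\le8/\delta$, which proves (i). In (ii), we have
$b_l\ge b_{l+1}+\delta$ for $k\le l\le T$. By backward induction, $S_l$ and
$b_l$ have the same value and gradient at $a$ for $l\ge k$. In (iii), we have
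$b_l\le b_{T+1}-T\delta$, so $\Phi$ and $\Phi'$ vanish in every step of the
recursion.
\end{proof}

The second result hides a random sign behind $T$ intermediate directions.

\begin{lemma}\label{lem:walk}
Let $T\in\N$ be a perfect square. There is a martingale $X_0=0,X_1,\dots,X_{T+1}$
with finitely many values and $|X_{T+1}|=1$ such that
\[
 Z_k\coloneqq X_{k-1}+16T(X_k-X_{k-1})\quad(1\le k\le T),\qquad
 Z_{T+1}\coloneqq X_{T+1}
\]
satisfy $|Z_l|\le1+8\sqrt T$ and $\mathbb E[Z_l\mid X_0,\dots,X_k]=X_k$ for
$l>k$, and
\[
 \mathbb E|X_k|\le\tfrac12,\qquad \mathbb E[Z_kX_{T+1}]\ge3\qquad(1\le k\le T).
\]
\end{lemma}
\begin{proof}
For $T=0$ let $X_1$ be a fair sign. Otherwise, let $X_0,\dots,X_T$ be the
symmetric random walk with steps $\pm1/(2\sqrt T)$, absorbed at $\pm1$, and let
$X_{T+1}$ be the value at which it is eventually absorbed. For $k\le T$ we have
$\mathbb EX_k^2\le1/4$. Hence $\mathbb E|X_k|\le1/2$, and absorption by time $T$
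has probability at most $1/4$. It follows that
$\mathbb E(X_k-X_{k-1})^2\ge3/(16T)$ and
\[
 \mathbb E[Z_kX_{T+1}]=\mathbb EX_{k-1}^2+16T\,\mathbb E(X_k-X_{k-1})^2\ge3 .
\]
The other assertions follow from the step length and the martingale property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Theorem~\ref{thm:upper} with $t_0=L$. For the lower bound we
may assume $5t_\eps\le L$, since otherwise $I(\eps)\le2\sqrt5$.

\emph{Step 1: the scales.} Let $w=2^{12}$. Starting from $5t_\eps$ and using the
continuity of $\varphi$, choose
$5t_\eps=\tau_J<\dots<\tau_1\le\tau_0\coloneqq L$ with
\[
 \varphi(\tau_{j-1})=w^2\varphi(\tau_j)\quad(2\le j\le J),\qquad
 w^2\varphi(\tau_1)>1 .
\]
Put $\kappa_j=\kappa(\tau_j)\ge1$, and let $T_j\in\N$ be the largest perfect
square not exceeding $\sqrt{\kappa_j}/128$. Then
$T_j+1\ge\sqrt{\kappa_j}/256$. Applying \eqref{eq:kappa} on $[t_\eps,\tau_J]$
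and on each $[\tau_j,\tau_{j-1}]$ gives
\[
 I(\eps)\le(2w+2\sqrt5)\sum_{j=1}^J\sqrt{\kappa_j}\le CN,
 \qquad N\coloneqq\sum_{j=1}^J(T_j+1).
\]
It remains to prove that $N-1$ queries do not suffice.

\emph{Step 2: a random objective.} Choose disjoint sets
$\Omega_1,\dots,\Omega_J$, called blocks, of measure $m_j=\varphi(\tau_j)/2$.
This is possible because $\sum_{i\ge j}m_i\le\varphi(\tau_j)$. Let $\Omega_0$ be
the rest of $\Omega$. Split every block into $\nu$ cells of equal measure, where
$\nu$ will be large. On the cells of $\Omega_j$ place copies of the martingale
of Lemma~\ref{lem:walk} for $T_j$, all copies being independent. This defines
random step functions $X_k^j$ and $Z_k^j$ on $\Omega_j$. Set
\[
 a_k^j(u)=\frac1{m_j}\int_{\Omega_j}Z_k^ju,\qquad
 P_j(u)=-a_{T_j+1}^j(u),\qquad P_0\equiv1 .
\]
Thus $P_j$ measures how well $u$ matches the hidden signs on $\Omega_j$. Let
$\chi$ be the convex $C^1$ function with $\chi(s)=0$ for $s\le-1/2$,
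$\chi(s)=s$ for $s\ge1/2$, and $\chi''=1$ in between. With $S^j$ from
Lemma~\ref{lem:smax} for $T_j$, define the convex functions
\begin{gather*}
 f_j(u)=2\tau_jm_jw\;\chi\Bigl(\frac{S^j(a^j(u))}w+8P_{j-1}(u)-6\Bigr),\\
 f(u)=L\int_{\Omega_0}u+\sum_{j=1}^Jf_j(u).
\end{gather*}
The term $f_j$ will be invisible until block $j-1$ has been solved.

Let $d\in L^q(\Omega)$, $d_j=\norm d_{L^q(\Omega_j)}$ for $j\ge1$, and $d_0=0$.
We have
\[
 |a_k^j(d)|\le(1+8\sqrt{T_j})\,m_j^{-1/q}d_j,\qquad
 |P_j(d)|\le m_j^{-1/q}d_j,
\]
as well as $2\tau_jm_j^{1-2/q}\le4L/\kappa_j$ and
$m_{j-1}^{-2/q}\le w^{-2}m_j^{-2/q}$. Along any line with direction $d$,
Lemma~\ref{lem:smax}(i) therefore yields
\[
 f_j''\le\frac{4L}{\kappa_j}\Bigl[\Bigl(1296T_j^2+\frac{130(T_j+1)}w\Bigr)d_j^2
 +\frac{128}wd_{j-1}^2\Bigr]\le L\Bigl(\frac34d_j^2+\frac14d_{j-1}^2\Bigr).
\]
Since $q\le2$, we have $\sum_jd_j^2\le\norm d_q^2$. Hence
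$0\le R(u+d,u)\le\frac L2\norm d_q^2$ on all of $L^q(\Omega)$. In a
finite-dimensional normed space, these inequalities imply that the gradient is
$L$-Lipschitz \cite[Theorem~2.1.5]{Nes18}. As $f$ factors through a
finite-dimensional quotient of $L^q(\Omega)$, it satisfies \textbf{A1}.

\emph{Step 3: the minimizer.} Let $\eta=1/(32+4\max_jT_j)$. By the law of large
numbers, the inequalities
\begin{equation}\label{eq:event1}
 \frac1{m_j}\int_{\Omega_j}|X_k^j|\le\frac12+\eta,\qquad
 \frac1{m_j}\int_{\Omega_j}Z_k^jX_{T_j+1}^j\ge\frac52
\end{equation}
hold for all $j$ and $1\le k\le T_j$ with probability tending to one as
$\nu\to\infty$. Assume that they hold. Put $\bar u=-X_{T_j+1}^j$ on $\Omega_j$
and $\bar u=-1$ on $\Omega_0$. Then $P_j(\bar u)=1$, and
Lemma~\ref{lem:smax}(iii) applies at $a^j(\bar u)$. The argument of $\chi$
equals $2-1/w$. With $\tau_{J+1}=0$ we find
\[
 \bar p=\Bigl(2\tau_j-\frac{16\tau_{j+1}}w\Bigr)X_{T_j+1}^j\quad\text{on }\Omega_j,
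 \qquad \bar p=L\quad\text{on }\Omega_0 .
\]
So $\bar u=-\sign\bar p$, and $|\bar p|\ge\tau_j$ on $\Omega_j$. For $t<L$ this
gives $\lambda(\{|\bar p|\le t\})\le\sum_{\tau_j\le t}m_j\le\varphi(t)$. Hence
$f\in\mathcal C(q,L,\varphi)$. Moreover, every $u\in\Uad$ with $P_J(u)\le3/4$
satisfies
\begin{equation}\label{eq:gap}
 r(u)\ge G(u)\ge2\tau_Jm_J(1-P_J(u))\ge\tfrac14\tau_J\varphi(\tau_J)>\eps .
\end{equation}

\emph{Step 4: one function per query.} Order the $N$ functions $X_k^j$,
$1\le k\le T_j+1$, lexicographically in $(j,k)$. Fix a method with $N-1$
queries. Let $\mathcal F_i$ be generated by its seed and the first $i$ of these
functions. If the $i$th function is $X_k^j$, let $f^{[i]}$ arise from $f$ by
deleting $f_{j+1},\dots,f_J$ and replacing $S^j$ by $(S^j)^{[k]}$. Then
$f^{[i]}$ is $\mathcal F_i$-measurable.

Run the method, but answer its $i$th query $u_i$ with the value and gradient of
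$f^{[i]}$. Denote the output by $u_N$. Each $u_i$ is
$\mathcal F_{i-1}$-measurable. Let $k(i,j)$ be the number of functions of block
$j$ among the first $i-1$, and call the block \emph{unfinished} at time $i$ if
$k(i,j)\le T_j$. We claim that, with probability tending to one as
$\nu\to\infty$,
\begin{equation}\label{eq:event2}
 \Bigl|a_l^j(u_i)-\frac1{m_j}\int_{\Omega_j}X_{k(i,j)}^ju_i\Bigr|\le\eta
 \qquad\text{for all } i,j \text{ and } k(i,j)<l\le T_j+1 .
\end{equation}
Indeed, conditionally on $\mathcal F_{i-1}$, the difference is an average of
$\nu$ independent, centered variables, one per cell, which are bounded by
$2+8\sqrt{T_j}$. The claim follows from Chebyshev's inequality, since the number
of conditions does not depend on $\nu$.

Suppose that \eqref{eq:event1} and \eqref{eq:event2} hold, and let block $j$ be
unfinished at time $i$. By Lemma~\ref{lem:smax}(ii), $S^j$ agrees to first order
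with $(S^j)^{[k(i,j)+1]}$ at $a^j(u_i)$. Also $P_j(u_i)\le\frac12+2\eta$. If
$j<J$, then $k(i,j+1)=0$, and the argument of $\chi$ in $f_{j+1}(u_i)$ is at most
\[
 \frac{1+\eta}w+4+16\eta-6<-\frac12 .
\]
So $f_{j+1}$ vanishes near $u_i$. Altogether, $f$ and $f^{[i]}$ have the same
value and gradient at $u_i$. The modified run is therefore the true run on $f$.
Block $J$ is unfinished at time $N$, and \eqref{eq:gap} gives $r(u_N)>\eps$.

For large $\nu$, \eqref{eq:event1} and \eqref{eq:event2} hold jointly with
probability at least $3/4$. Hence there is a realization of the martingales for
which they hold with probability at least $3/4$ over the seed. The corresponding
$f$ belongs to $\mathcal C(q,L,\varphi)$, and the method fails on it.
\end{proof}

\section{Nonconvex problems under structural assumptions}\label{sec:nonconvex}
We now replace convexity by quadratic growth and the
Polyak--\L{}ojasiewicz--Kurdyka (P\L{}K) inequality. In this section $q=1$ and
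$\norm\cdot=\norm\cdot_1$. The \emph{slope} $\mathsf s(u)$ is the least
$\alpha\ge0$ such that $\dual{\nabla f(u)}{u-z}\le\alpha\norm{u-z}$ for all
$z\in\Uad$.

\begin{assumption}\label{ass:nc}
The function $f$ is sequentially weakly lower semicontinuous in $L^1$. There are
$0<\gamma\le\ell\le L$ and $\varrho>0$ such that \eqref{eq:struct} holds,
$R(u,v)\ge-\frac\ell2\norm{u-v}^2$ on $\Uad\times\Uad$, and
\begin{equation}\label{eq:plk}
 \frac\gamma2\norm{u-\bar u}^2\le r(u)\le\frac{\mathsf s(u)^2}{2\gamma}
 \qquad\forall u\in\Uad\text{ with }\norm{u-\bar u}\le\varrho .
\end{equation}
We write $K=L/\gamma$ and $B=\ell/\gamma$.
\end{assumption}
The choice $\ell=L$ is always possible. In the proofs we divide $f$ by $\gamma$
and rescale temperatures and gradient stepsizes accordingly. Thus $\gamma=1$,
$\ell=B$ and $L=K$. The next lemma gives a form of the P\L{}K inequality which
does not involve $L$.

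\begin{lemma}\label{lem:prox}
Let Assumption~\ref{ass:nc} hold, and let $u\in\Uad$ satisfy
$\norm{u-\bar u}\le\varrho$ and $2r(u)<\gamma\varrho^2$. Then there is
$z\in\Uad$ with
\[
 f(u)-f(z)-2\ell\norm{z-u}^2\ge\frac{r(u)}{18B}.
\]
\end{lemma}
\begin{proof}
Let $z$ minimize $f+4B\norm{\cdot-u}^2$ over the weakly compact set
$\{z\in\Uad\mid\norm{z-\bar u}\le\varrho\}$. Then
$\Delta\coloneqq f(u)-f(z)\ge4B\norm{z-u}^2$. Quadratic growth gives
$\norm{z-\bar u}<\varrho$, and differentiation along segments starting at $z$
shows $\mathsf s(z)\le8B\norm{z-u}$. By \eqref{eq:plk}, $r(z)\le8B\Delta$, and so
$r(u)\le9B\Delta$. The left-hand side of the assertion is at least $\Delta/2$.
\end{proof}

\subsection{The accelerated method}
Under Assumption~\ref{ass:nc}, \cite[Theorem~5.5]{WW} yields the contraction
factor $1-c/K$ for \eqref{eq:ww} with $L_k=L$. For fixed $B$, we obtain
$1-c/\sqrt K$. We have not tried to optimize the constants or the power of $B$.

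\begin{theorem}\label{thm:nonconvex}
Let Assumption~\ref{ass:nc} hold, and put $A=11000B^3$ and $\omega=1/(384AB)$.
Run Algorithm~\ref{alg} with $\sigma=\omega/(304B)$ and
$\rho_k\equiv\omega/\sqrt K$. If
$K^2\norm{\hat u-\bar u}\le t_0/\gamma<\varrho/(8A)$, then
\[
 \frac\gamma2\norm{u_k-\bar u}^2\le r(u_k)
 \le\frac{4At_0^2}\gamma\exp\Bigl(-\frac{ck}{B^9\sqrt K}\Bigr)
 \qquad\forall k\in\N .
\]
\end{theorem}
\begin{proof}
For a state we introduce an energy $\LL$, a proximal gap $\MM$, and their
combination $\VV$ by
\begin{align*}
 \LL&=r(u)-tH(u)+tD(u,v),&
 \MM&=\sup_{z\in\Uad}\bigl[\EE(z)-2B\norm{z-u}^2\bigr],\\
 \VV&=\LL+\omega\NN,& \NN&=\MM+72B^2t^2 .
\end{align*}
Note that $\MM\ge\EE(u)=tD(u,v)\ge0$. In this proof, a state is \emph{good} if
$t\le t_0$, $\norm{u-\bar u}\le\varrho$ and $\VV\le At^2$.

\emph{Step 1: estimates at a good state.} By \eqref{eq:struct},
$\int e^{-|\bar p|/s}\le s$ for all $s>0$. Optimizing the temperature in
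Lemma~\ref{lem:entropy}(iv) gives $H(u)\le\sqrt{2G(u)}$. Further,
$G(u)\le r(u)+\frac B2\norm{u-\bar u}^2\le2Br(u)$. Therefore
\begin{equation}\label{eq:H}
 tH(u)\le2t\sqrt{Br(u)}
 \le\min\Bigl\{\frac{r(u)}2+2Bt^2,\ \frac{r(u)}{36B}+36B^2t^2\Bigr\}.
\end{equation}
From $\LL\le At^2$ we now obtain $r(u)\le4At^2$, $D(u,v)\le2At$ and $H(u)\le At$.
Quadratic growth and Lemma~\ref{lem:entropy}(ii) yield
\begin{equation}\label{eq:ncgood}
 r(u)\le4At^2,\qquad\norm{u-\bar u}\le At,\qquad\norm{v-\bar u}\le7At .
\end{equation}
Since $\EE(z)\ge f(u)-f(z)-tH(u)$, Lemma~\ref{lem:prox} gives
$\MM\ge r(u)/(18B)-tH(u)$. With \eqref{eq:H} we get
$\NN\ge r(u)/(36B)+36B^2t^2$, and hence
\begin{equation}\label{eq:N}
 tH(u)\le\NN,\qquad \VV\le38B\NN .
\end{equation}

\emph{Step 2: the initial state is good.} We have
$\norm{p_0-\bar p}_\infty\le t_0/K$. Thus $u_0=\bar u$ outside
$\{|\bar p|\le t_0/K\}$, which gives
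\[
 \norm{u_0-\bar u}\le2t_0/K,\qquad \norm{u_0-\hat u}\le3t_0/K,\qquad
 r(u_0)\le4t_0^2 .
\]
By \eqref{eq:init}, $D(u_0,v_0)\le e^2t_0/2\le4t_0$ and
$\MM_0\le(K/2+B)\norm{u_0-\hat u}^2+4t_0^2\le18t_0^2$. So $\VV_0\le At_0^2$.

\emph{Step 3: one step.} Consider a good state and
$0<\rho\le\omega/\sqrt K$. Suppose for the moment that
\begin{equation}\label{eq:boot}
 \norm{v^+-\bar u}\le8At .
\end{equation}
Write $a=\norm{u-v}$, $b=\norm{v^+-v}$ and $\Lambda=32A$, so that
$\omega=1/(12B\Lambda)$. Lemma~\ref{lem:entropy}(iii) gives
$a^2\le\Lambda tD(u,v)$ and $b^2\le\Lambda tD(v^+,v)$. The last line of
\eqref{eq:master} is thus at most
\[
 \frac K2\rho^2b^2-\frac{b^2}{2\Lambda}\le-\frac{3b^2}{8\Lambda}.
\]
By convexity, $D(u^+,v^+)\le D(u,v^+)$. Hence
$\LL^+\le\EE^+(u)+r(u)-t^+H(u)$. Using \eqref{eq:master} with $z=u$,
$\norm{u-y}=\rho a$ and \eqref{eq:N}, we obtain
\begin{equation}\label{eq:Lrec}
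 \LL^+\le\LL-\frac{\rho a^2}\Lambda+\frac B2\rho^2a^2-\frac{3b^2}{8\Lambda}
 +2\sigma\rho\NN .
\end{equation}
For arbitrary $z\in\Uad$ put $x=\norm{z-u^+}$. Both $\norm{z-u}$ and
$\norm{z-y}$ are at most $x+\rho(a+b)$. By Young's inequality,
\begin{align*}
 2B(1-\rho)\norm{z-u}^2+\tfrac B2\rho\norm{z-y}^2
 &\le2B\bigl(1-\tfrac34\rho\bigr)\bigl(x+\rho(a+b)\bigr)^2\\
 &\le2Bx^2+\tfrac83B\rho(a+b)^2 .
\end{align*}
We insert $\EE(z)\le\MM+2B\norm{z-u}^2$ into \eqref{eq:master} and take the
supremum over $z$. This gives
\begin{equation}\label{eq:Mrec}
 \MM^+\le(1-\rho)\MM+6B\rho(a^2+b^2)+\sigma\rho\NN .
\end{equation}
Add $\omega$ times \eqref{eq:Mrec} to \eqref{eq:Lrec}. As
$6B\omega=1/(2\Lambda)$ and $\rho\le\omega$, the coefficients of $a^2$ and $b^2$
are negative. Using $3\sigma\le\omega/2$, \eqref{eq:N} and
$72\omega B^2\le2\sigma A$, we arrive at
\begin{align*}
 \VV^+&\le\VV-\rho\omega\MM+3\sigma\rho\NN
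 \le\VV-\tfrac12\rho\omega\NN+72\rho\omega B^2t^2\\
 &\le(1-4\sigma\rho)\VV+2\sigma\rho At^2\le(1-2\sigma\rho)At^2\le A(t^+)^2 .
\end{align*}
Also $\norm{u^+-\bar u}\le8At<\varrho$. So the successor is good, and
\eqref{eq:ncgood} improves \eqref{eq:boot} to $\norm{v^+-\bar u}\le7At$. By
continuity in $\rho$, as in Step~2 of Theorem~\ref{thm:upper},
\eqref{eq:boot} holds for all $\rho\le\omega/\sqrt K$.

All states are therefore good. The assertion follows from \eqref{eq:ncgood} and
$\sigma\rho_k=cB^{-9}K^{-1/2}$.
\end{proof}

\subsection{The projected gradient method in $L^2$}
Given $u_0\in\Uad$ and $s_{-1}>0$, consider
\begin{equation}\label{eq:pg}
 u_{k+1}=\max\bigl\{-1,\min\{1,u_k-s_k\nabla f(u_k)\}\bigr\},
\end{equation}
where $s_k$ is the first of the numbers $2s_{k-1},s_{k-1},s_{k-1}/2,\dots$ with
\begin{equation}\label{eq:pgtest}
 R(u_{k+1},u_k)\le\frac1{2s_k}\norm{u_{k+1}-u_k}_2^2 .
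\end{equation}
This is the usual backtracking rule, cf.\ \cite[Remark~3.7]{WW}, except that
the stepsizes are not capped. A cap would exclude a linear rate: for
$f(u)=\int_0^1xu(x)\,\mathrm dx$ and $u_0\equiv1$, one computes
$r(u_k)=\frac43(s_0+\dots+s_{k-1})^{-2}$ once the sum exceeds $2$.

\begin{theorem}\label{thm:hilbert}
Let Assumption~\ref{ass:nc} hold, and let $\bar u$ be a weak accumulation point
of the iterates \eqref{eq:pg}. Then there are $M>0$ and an integer $n\ge1$, the
latter depending only on $K$, such that
\[
 \norm{u_k-\bar u}\le M\,2^{-k/n},\qquad r(u_k)\le M\,4^{-k/n}
 \qquad\forall k\in\N .
\]
\end{theorem}
\begin{proof}
Write $g_k=\nabla f(u_k)$ and $e_k=|u_k+\sign g_k|\le2$. Then
$|u_{k+1}-u_k|=\min\{s_k|g_k|,e_k\}$, and \eqref{eq:pgtest} gives
\begin{equation}\label{eq:descent}
 r(u_k)-r(u_{k+1})\ge\frac12\int|g_k|\min\{s_k|g_k|,e_k\}.
\end{equation}

\emph{Step 1: the iterates stay near $\bar u$.} Fix $\zeta>0$ with
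$(1+2K)\zeta<\varrho$. Since $\norm{\cdot-\bar u}=W$ is weakly continuous on
$\Uad$, some iterate satisfies $\norm{u_k-\bar u}\le\zeta$ and
$2r(u_k)\le\zeta^2$. On $\{|\bar p|>K\zeta\}$, the next step moves towards
$\bar u$, whatever its length. So $\norm{u_{k+1}-\bar u}\le(1+2K)\zeta$. By
\eqref{eq:descent} and quadratic growth, $u_{k+1}$ satisfies the same two bounds
as $u_k$. After discarding finitely many iterates, they hold for all $k$. The
numbers $\delta_k\coloneqq K\sqrt{2r(u_k)}$ are then nonincreasing, and
$\norm{g_k-\bar p}_\infty\le\delta_k$.

\emph{Step 2: long steps contract.} For $z$ from Lemma~\ref{lem:prox},
\[
 \Psi_k\coloneqq\int|g_k|e_k\ge\dual{g_k}{u_k-z}
 \ge\frac{r(u_k)}{18B}\ge\frac{\delta_k^2}{36K^3}.
\]
Let $a=\delta_k/(288K^3)$. The set $\{|g_k|\le a\}$ has measure at most
$2\delta_k$, so it contributes at most $4a\delta_k\le\Psi_k/2$ to $\Psi_k$. On
its complement, $\min\{s_k|g_k|,e_k\}\ge e_k\min\{1,s_ka/2\}$. Now
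\eqref{eq:descent} yields
\begin{equation}\label{eq:contract}
 r(u_{k+1})\le\bigl(1-cK^{-4}\min\{1,s_k\delta_k\}\bigr)r(u_k).
\end{equation}

\emph{Step 3: the steps become long.} Let $b=1/(8K)$. Suppose that
\begin{equation}\label{eq:epoch}
 \delta_j\le\delta\quad\text{and}\quad s_j\ge b/\delta
\end{equation}
for some $j$ and $\delta>0$. For $k>j$ put $\Sigma_k=s_j+\dots+s_{k-1}$. On
$\{|\bar p|>2\delta\}$, all gradients from index $j$ on have the sign of
$\bar p$ and modulus at least $|\bar p|/2$. Outside the set
$\{|\bar p|\le\max\{2\delta,4/\Sigma_k\}\}$, we therefore have $u_k=\bar u$, and
every trial step $d$ of iteration $k$ vanishes there. By \eqref{eq:struct} and
the Cauchy--Schwarz inequality,
\[
 R(u_k+d,u_k)\le\tfrac K2\norm d_1^2
 \le\tfrac K2\max\{2\delta,4/\Sigma_k\}\norm d_2^2 .
\]
The backtracking rule thus ensures
\[
 s_k\ge\min\{2s_{k-1},\,2b/\delta,\,b\Sigma_k\}\qquad\forall k>j .
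\]
By induction, $s_k\ge b^2/\delta$ for $k\ge j$. Hence $\Sigma_k\ge2/\delta$ for
$k\ge j+2/b^2$. After $\lceil\log_2(2/b)\rceil$ further steps,
$s_k\ge2b/\delta$ holds permanently. Moreover, $s_k\delta_k\ge b^2/2$ as long as
$\delta_k>\delta/2$. By \eqref{eq:contract}, this can last only for a number of
steps bounded in terms of $K$.

Consequently there is $n=n(K)$ such that \eqref{eq:epoch} for $(j,\delta)$
implies \eqref{eq:epoch} for $(j+n,\delta/2)$. Since \eqref{eq:epoch} holds for
$j=0$ and large $\delta$, the assertion follows.
\end{proof}

\section{An application to bang-bang control}\label{sec:app}
We return to the model problem of \cite[Section~7]{WW}. Let
$\Omega\subset\R^d$, $d\le3$, be a bounded Lipschitz domain, let
$y_d\in L^2(\Omega)$, and let $a\in C^2(\R)$ be increasing. Consider
\[
 f(u)=\tfrac12\norm{y_u-y_d}_{L^2(\Omega)}^2,\qquad
 -\Delta y_u+a(y_u)=u\ \text{ in }\Omega,\quad y_u=0\ \text{ on }\partial\Omega ,
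\]
subject to constant bounds $u_a\le u\le u_b$. An affine change of the control
and a normalization of the Lebesgue measure bring this into the form \eqref{P}.
We use two results of \cite{WW}.
\begin{enumerate}[label=(\alph*)]
\item By Lemma~7.4 there and its proof, $f$ is sequentially weakly continuous on
the feasible set. Its gradient is the adjoint state $p_u\in C_0(\Omega)$, which
depends Lipschitz continuously on $u\in L^1(\Omega)$ on this set. With $z_\xi$ the
linearized state in direction $\xi$,
\[
 f''(u)\xi^2=\int_\Omega\bigl(1-a''(y_u)p_u\bigr)z_\xi^2\,\mathrm dx .
\]
\item Let $\bar u$ be stationary, let \eqref{eq:struct} hold, and let
$\bar p\in C^1(\Omega)$ with $\nabla\bar p\ne0$ on $\{\bar p=0\}$. Suppose that
\[
 f''(\bar u)\xi^2+g''(\bar u,-\bar p;\xi)>0
 \quad\text{for every Radon measure }\xi\ne0,
\]
where $g''$ is the weak* second subderivative of the indicator function $g$ of
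the feasible set. By Theorem~7.2 there, $f$ grows quadratically in $L^1$ near
$\bar u$, and near $\bar u$ the residual $r(u)$ is bounded by a multiple of
$\inf\{\norm{p_u+\psi}_\infty^2\mid\psi\in\partial g(u)\cap C_0(\Omega)\}$.
\end{enumerate}

\begin{theorem}
Consider the control problem above.
\begin{enumerate}
\item Suppose that $a''(y_u)p_u\le1$ for all feasible $u$, as is the case for a
linear state equation. Then Theorem~\ref{thm:upper} applies with $q=1$ for every
$y_d$ and every profile of the optimal adjoint state.
\item Under the hypotheses of \textup{(b)}, Assumption~\ref{ass:nc} holds. Thus
Theorems~\ref{thm:nonconvex} and~\ref{thm:hilbert} apply.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) follows from (a), since $f$ is convex. For (ii), it remains to compare
the infimum in (b) with $\alpha=\mathsf s(u)$. We work in the normalized
variables. The definition of the slope forces $u=-\sign p_u$ a.e.\ on
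$\{|p_u|>\alpha\}$. Hence
$\psi=\max\{-\alpha,\min\{\alpha,p_u\}\}-p_u$ belongs to
$\partial g(u)\cap C_0(\Omega)$, and $\norm{p_u+\psi}_\infty\le\alpha$. This
proves \eqref{eq:plk} for small $\gamma$ and $\varrho$.
\end{proof}

Part (i) covers degeneracies which are excluded by \eqref{eq:struct}. For
instance, $x_1x_2$ is the local model of an adjoint state whose switching curve
meets a Dirichlet boundary. On the unit square its distribution function is
$t\log(e/t)$. For a profile of this order, Algorithm~\ref{alg} needs
$O(\log^{3/2}(1/\eps))$ state and adjoint solves.

We point out that the lower bound concerns the whole class
$\mathcal C(q,L,\varphi)$. Its instances are not tracking functionals, so
methods which use more of the structure of a particular equation may be faster.

\end{document}
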